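# Submodular Vehicle-Target Assignment on Bounded-Degree Networks: Sharp Limits for Spatial Adaptive Play With Cooling

Claude

*Autonomous unpublished manuscript*

*We consider how much global utility vehicles can secure by selective spatial adaptive play when they cannot wait for it to converge. Arslan, Marden, and Shamma proved that this mechanism is optimal in the limit when the global utility is a potential function. We keep that assumption, and take monotone submodular target utilities with bounded marginal values on a network of bounded degree. First, at a suitable temperature and from any start, a constant number of updates per vehicle yields two-thirds of the optimum in expectation, less an arbitrarily small amount per vehicle. Our main result is that two-thirds cannot be improved. We construct problems in which, from a uniformly random start, exceeding it by a fixed margin takes exponentially many steps under every nonincreasing temperature schedule, even an adaptive one. This holds whenever vehicles with equally many targets use the same sample size. Finally, without monotonicity, as when vehicles can be lost, both statements hold with one-half in place of two-thirds.*

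## 1 Introduction

In the game-theoretical approach to vehicle-target assignment, due to Arslan, Marden, and Shamma [1], a planner gives each vehicle a local utility and a rule for negotiating with its neighbors. The strongest guarantee in [1] concerns selective spatial adaptive play (sSAP), a sampled version of spatial adaptive play (SAP), or log-linear learning [2,3]. If the global utility is a potential function, the proposals become optimal as time tends to infinity and then the temperature tends to zero. The authors also suggest cooling, as in simulated annealing [4], and report fast convergence to nearly optimal assignments in simulations. We ask how much of the limiting guarantee is available in less than exponential time.

For monotone submodular utilities, several benchmarks are known. With aligned vehicle utilities, every pure Nash equilibrium attains one-half of the optimum [5,6]. Changing the potential function raises this to $1-1/e$ [7,8]. Centralized algorithms with demand queries do slightly better [9], recently reaching $0.644$ [10]. These results need no degree bound, but they do not determine what the noise in sSAP contributes.

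Fast convergence of log-linear learning is known for anonymous and semi-anonymous populations [11,12]. The bounds for general potential games are exponential in the number of players [13]. Escape from poor equilibria through noise is studied for two-player submodular games in [14]. Time lower bounds for annealing are known for exact maximum matching [15]. The closest earlier lower bounds are those of Chen, Mikulincer, Reichman, and Wein [16] for approximating independent sets, some of which allow adaptive schedules.

This paper determines the exact fraction of the optimum that sSAP guarantees before exponential time, up to an arbitrarily small error per vehicle. We assume bounded degrees, bounded marginal values, and that the global utility is a potential function. The fraction is $2/3$ for monotone submodular target utilities and $1/2$ for general submodular ones. At a suitable constant temperature, it is reached in expectation in linear time (Theorem 4.1). In the worst case, exceeding it from a uniformly random start takes exponential time under every cooling schedule, when sample sizes depend only on the number of available targets (Theorem 4.2). To our knowledge, neither threshold for SAP has been published.

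Several ideas are borrowed. Theorem 4.1 follows the local stationarity principle of Liu, Mohanty, Raghavendra, Rajaraman, and Wu [17]. Its combinatorial part is analogous to the use of short augmentations in weighted matching [18]. In Theorem 4.2, duplicated options bias the chain, much as vertex blowups do in [16], and the repair argument resembles the decoding of expander codes [19].

Section 2 describes the model. Section 3 bounds the global utility in terms of local improvements. Section 4 reviews sSAP, proves the two theorems, and shows that the degree bound is needed. Section 5 concludes.

## 2 Formulation of the Assignment Problem

There are $n_v$ vehicles. Vehicle $i$ chooses a target $a_i$ from its range $\mathcal A_i$, which contains the null target $0$ and at least one other target. Let $\mathcal A=\prod_i\mathcal A_i$. For a target $j$, put
$$N_j=\{i:j\in\mathcal A_i\},\qquad S_j(a)=\{i:a_i=j\}.$$
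Each target $j\ne0$ has a utility $f_j:2^{N_j}\to\mathbb R$ with $f_j(\emptyset)=0$. The global utility and its optimum are
$$U_g(a)=\sum_{j\ne0}f_j(S_j(a)),\qquad U^*=\max_{a\in\mathcal A}U_g(a).$$
Write $f(B\mid S)=f(S\cup B)-f(S)$.

**DEFINITION 2.1 (PROBLEM CLASSES).** *A problem is* submodular *if $f_j(B\mid S)\ge f_j(B\mid S')$ whenever $S\subseteq S'$ and $B\cap S'=\emptyset$. It is* monotone *if all these marginal values are nonnegative. It is* $(m,D)$-bounded *if*
$$|\mathcal A_i|\le m,\qquad |N_j|\le D,\qquad |f_j(\{i\}\mid S)|\le1$$
*for all $i$, $j\neq0$, and $S$.*

We treat two classes together by setting
$$\theta=\begin{cases}2/3&\text{for the class of monotone submodular problems,}\\ 1/2&\text{for the class of all submodular problems.}\end{cases}$$
The weapon-target problems simulated in [1] belong to the first class. Subtracting a cost for each engaging vehicle gives problems in the second.

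## 3 Utility Design and Local Improvements

### 3.1 Aligned Utilities

Following [1], vehicle utilities $U_i$ are *aligned* if every unilateral change of target changes $U_i$ and $U_g$ with the same sign. We call them *exactly aligned* if the two changes are equal, so that $U_g$ is a potential function. The identical interest, range-restricted, and wonderful life utilities of [1] are all exactly aligned. The wonderful life utility (WLU) pays vehicle $i$ the amount $f_j(\{i\}\mid S_j(a)\setminus\{i\})$ at a target $j\ne0$, and zero at the null target.

### 3.2 Improvements Around a Target

For $j\ne0$, let $\Gamma_j(a)\ge0$ be the largest increase in $U_g$ obtainable by jointly reassigning the vehicles in $N_j$. Let $\Gamma=\sum_{j\ne0}\Gamma_j$. These joint moves appear only in the analysis.

**PROPOSITION 3.1.** *In either class, every profile satisfies $U_g(a)\ge\theta U^*-\Gamma(a)$.*

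*Proof.* Write $U=U_g(a)$ and $S_j=S_j(a)$. Let $O_j$ be the team of target $j$ in an optimal profile. All sums below run over non-null targets.

For $t\ne j$, let $\lambda_{tj}=f_t(S_t)-f_t(S_t\setminus O_j)$, and let $K_t=S_t\setminus\bigcup_{j\ne 0,t}O_j$. The sets $S_t\cap O_j$ are disjoint. Removing them successively and using submodularity gives
$$\sum_{j\ne t}\lambda_{tj}\le f_t(S_t)-f_t(K_t).\tag{1}$$

For a general submodular problem, send $O_j$ to $j$ and $S_j\setminus O_j$ to the null target. This shows
$$\Gamma_j\ge f_j(O_j)-f_j(S_j)-\sum_{t\ne j}\lambda_{tj}.$$
Also $f_t(K_t)\ge f_t(S_t)-f_t(S_t\setminus K_t)\ge-\Gamma_t$. Summing over $j$ and using (1), we get $\Gamma\ge U^*-2U-\Gamma$, as required.

For a monotone problem, instead send every vehicle of $S_j\cup O_j$ to its optimal target. A target $t\ne j$ loses $S_t\cap O_j$ and gains $S_j\cap O_t$. By submodularity,
$$\Gamma_j\ge f_j(O_j)-f_j(S_j)+\sum_{t\ne j}\big[f_t(S_j\cap O_t\mid S_t)-\lambda_{tj}\big].\tag{2}$$
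The idle vehicles satisfy $f_t(S_0\cap O_t\mid S_t)\le\Gamma_t$. Therefore
$$\sum_{j\ne t}f_t(S_j\cap O_t\mid S_t)\ge f_t(O_t\mid S_t)-\Gamma_t\ge f_t(O_t)-f_t(S_t)-\Gamma_t.$$
Sum (2) over $j$, and use (1) with $f_t(K_t)\ge0$. This gives $\Gamma\ge2U^*-3U-\Gamma$, which implies the assertion. □

*Example 3.1.* Three targets $\ell,r,p$ each yield utility 1 if engaged. A *reserve* can reach $\ell$, an *edge vehicle* can reach $\ell$ and $r$, and a *guard* can reach $r$ and $p$. Leave the reserve idle, put the edge vehicle at $\ell$, and put the guard at $r$. Then $U_g=2$, $U^*=3$, and $\Gamma=0$. If each engagement by the guard costs 1, then $U_g=1$, $U^*=2$, and again $\Gamma=0$.

Noise soon resolves this small example. Section 4.3 builds from it a network that enters the inferior configuration from a random start and stays there.

## 4 Negotiation Mechanisms

### 4.1 Review: Selective Spatial Adaptive Play

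Vehicle $i$ has a sample size $1\le s_i\le|\mathcal A_i|-1$. At step $k\ge1$, one vehicle $i$ is drawn uniformly. Its *menu* consists of its current target and $s_i$ other targets of $\mathcal A_i$, sampled uniformly without replacement. It chooses $b$ from the menu with probability proportional to
$$\omega(b)=\exp\big(U_i(b,a_{-i}(k-1))/\tau(k)\big),$$
where $\tau(k)>0$ is the temperature. SAP is the case $s_i=|\mathcal A_i|-1$. A schedule is *adaptive* if $\tau(k)$ may depend on $a(0),\dots,a(k-1)$.

All exactly aligned utilities induce the same process. For them, each vehicle's update satisfies detailed balance with respect to $\pi_\tau(a)\propto e^{U_g(a)/\tau}$; see the proof of Theorem 4.2 in [1].

### 4.2 Negotiations of Linear Length

**THEOREM 4.1.** *Fix $m,D\ge2$, $\varepsilon\in(0,1)$, and $0<\tau_-\le\tau_+:=\varepsilon/(2m\ln m)$. There is a constant $C=C(m,D,\varepsilon,\tau_-)$ with the following property. Run sSAP on an $(m,D)$-bounded problem of either class, with exactly aligned utilities, any sample sizes, and any initial profile. Suppose the schedule is deterministic and nonincreasing, and at least $Cn_v$ of its first $k$ temperatures lie in $[\tau_-,\tau_+]$. Then*
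$$\mathbf E\,U_g(a(k))\ge\theta U^*-\varepsilon n_v.$$

*Proof.* For a distribution $\mu$ on $\mathcal A$ with entropy $\mathcal H(\mu)$, define
$$F_\tau(\mu)=\mathbf E_\mu U_g-\tau\big(\ln|\mathcal A|-\mathcal H(\mu)\big).$$
This is concave in $\mu$ and nonincreasing in $\tau$. Up to a term independent of $\mu$, it equals $-\tau\,\mathrm{KL}(\mu\|\pi_\tau)$. Moreover,
$$\mathbf E_\mu U_g-\tau n_v\ln m\le F_\tau(\mu)\le\mathbf E_\mu U_g.\tag{3}$$

Let $G_\Lambda$ be the kernel that resamples the vehicles in $\Lambda$ from $\pi_\tau$, conditionally on all other vehicles. Put $\xi_i=\|\mu-\mu G_{\{i\}}\|$, in total variation, and let $\bar\xi$ be the average of the $\xi_i$. The first claim says that $F_\tau$ grows unless $\bar\xi$ is small.

**CLAIM 4.1.** *If $P$ is one step of sSAP at temperature $\tau$, then $F_\tau(\mu P)-F_\tau(\mu)\ge2\tau\bar\xi^2/m$.*

*Proof.* Let $P_i$ be the update kernel of vehicle $i$. Each target is on the menu with probability at least $1/m$. Once there, it is chosen with at least its probability under $G_{\{i\}}$. Hence
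$$P_i=\tfrac1mG_{\{i\}}+\big(1-\tfrac1m\big)P_i',$$
where $P_i'$ is stochastic and preserves $\pi_\tau$. Such a kernel cannot decrease $F_\tau$. The chain rule and Pinsker's inequality give
$$F_\tau(\mu G_{\{i\}})-F_\tau(\mu)=\tau\,\mathrm{KL}(\mu\|\mu G_{\{i\}})\ge2\tau\xi_i^2.$$
Now average over $i$, using the concavity of $F_\tau$ and the convexity of the square. □

The second claim says that small $\bar\xi$ forces high utility. Set
$$p_0=e^{-2/\tau_-}/m,\qquad \xi_0=\varepsilon p_0^D/(4mD).$$

**CLAIM 4.2.** *If $\tau\in[\tau_-,\tau_+]$ and $\bar\xi\le\xi_0$, then $F_\tau(\mu)\ge\theta U^*-\varepsilon n_v$.*

*Proof.* Fix $j\ne0$. Let $\nu=\mu G_{N_j}$, and let $\Pi$ be the product of the $G_{\{i\}}$, $i\in N_j$, in any order. A unilateral move changes $U_g$ by at most 2, so each factor gives each choice probability at least $p_0$. Thus $\Pi\ge p_0^DG_{N_j}$ entrywise.

Since $\nu\Pi=\nu=\nu G_{N_j}=\mu G_{N_j}$, it follows that $\|\mu\Pi-\nu\|\le(1-p_0^D)\|\mu-\nu\|$. Telescoping gives $\|\mu-\mu\Pi\|\le\sum_{i\in N_j}\xi_i$. Consequently,
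$$\|\mu-\nu\|\le p_0^{-D}\sum_{i\in N_j}\xi_i.$$

A Gibbs distribution on $M$ points has mean utility within $\tau\ln M$ of the maximum. Hence $\mathbf E_\nu\Gamma_j\le\tau|N_j|\ln m$. Since $0\le\Gamma_j\le2D$ and each vehicle lies in at most $m-1$ of the sets $N_j$,
$$\mathbf E_\mu\Gamma\le\tau(m-1)n_v\ln m+2mDp_0^{-D}n_v\bar\xi.$$
Proposition 3.1 and (3) complete the proof. □

*Final Step: Bounding the Number of Steps.* Let $\mu_k$ be the law of $a(k)$. At every step,
$$F_{\tau(k)}(\mu_{k-1})\le F_{\tau(k)}(\mu_k)\le F_{\tau(k+1)}(\mu_k).$$
Once $\tau\le\tau_+$, these values lie in $[-2n_v,n_v]$. Take $C=2m/(\tau_-\xi_0^2)$. If $\bar\xi>\xi_0$ before each of $Cn_v$ steps in the temperature window, Claim 4.1 would give a total increase of at least $4n_v$, which is impossible. So Claim 4.2 applies at one of these steps. Its bound persists afterward, and (3) proves Theorem 4.1. □

### 4.3 Negotiations of Exponential Length

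The main result shows that $\theta$ cannot be increased, even with exponentially many steps.

**THEOREM 4.2.** *For either class and every $\varepsilon>0$, there are constants $m,D,c>0$ and $(m,D)$-bounded problems in that class, with $n_v$ arbitrarily large and $U^*\ge cn_v$, for which the following holds. Assume that*

1. *the vehicle utilities are exactly aligned,*
2. *the sample size $s_i$ depends only on $|\mathcal A_i|$,*
3. *the schedule is nonincreasing and possibly adaptive, and*
4. *$a(0)$ is uniformly distributed on $\mathcal A$.*

*Then sSAP satisfies*
$$\mathbf{Prob}\big\{U_g(a(k))\le(\theta+\varepsilon)U^*\text{ for all }k\le e^{cn_v}\big\}\ge1-e^{-cn_v}.$$

*Proof.* We give the construction and then prove five claims. The idea is to keep the guards of Example 3.1 in place, so that edge vehicles have no reason to join them. Because degrees are bounded, random fluctuations will dislodge the guards somewhere in the network all the time. The main task is to show that this damage is repaired at every temperature.

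**Parameters.** Choose $0<\delta\le\min\{1/20,\varepsilon/5\}$ with $1/\delta$ an integer. Let $\kappa=0$ for the monotone class and $\kappa=1-2\delta$ for the general class. Set
$$q=\frac{64}{\delta^2},\quad R=\frac4\delta,\quad \eta=\frac{\delta^3}{512q},\quad Q=\Big\lceil(48/\eta)^{1/\delta}\Big\rceil,\quad \alpha=\frac{\eta}{32(Q+2)},\quad \zeta=\frac{\alpha^2}{12q}.$$
The integer $\Delta$ is sufficiently large in terms of $\delta$ alone. Finally, $n$ is an arbitrarily large multiple of $q$.

**Network.** By [20], for every $n$ and $\Delta\ge3$ there is a $\Delta$-regular bipartite multigraph, with $n$ vertices on each side, whose biadjacency matrix has second singular value at most $2\sqrt{\Delta-1}$. Its vertices are our *left targets* $\ell$ and *right targets* $r$. We need the following property.

> **(E)** If $S$ is a set of at most $\alpha n/2$ left targets, then at most $\zeta n$ right targets have more than $\alpha\Delta$ edges to $S$.

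Indeed, if $e(r,S)$ counts these edges, then
$$\sum_r\big(e(r,S)-\Delta|S|/n\big)^2\le4\Delta|S|\le2\alpha\Delta n.$$
Each right target in question contributes at least $(\alpha\Delta/2)^2$. So there are at most $8n/(\alpha\Delta)\le\zeta n$ of them.

Partition the right targets arbitrarily into *clusters* of size $q$. A *private* target is in the range of only one vehicle and yields a fixed value when engaged. The vehicles are as follows, and each also has the null target.

| Type | Number | Shared targets | Private targets |
|---|---|---|---|
| Edge vehicle | one per edge $(\ell,r)$ | $\ell$ and $r$ | $Q$, each of value $2\delta$ |
| Reserve | $R\Delta$ per left target $\ell$ | $\ell$ | $Q$, each of value $2\delta/R$ |
| Guard | $q\Delta$ per cluster | all $q$ targets of the cluster | one, of value $1-\delta-\kappa$ |

Thus $n_v=(R+2)n\Delta$, and we may take $m=Q+3$ and $D=(q+1)\Delta$.

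**Target utilities.** For a given profile, define:

- $x_\ell$ and $x_r$: the fraction of the edge vehicles incident to $\ell$, respectively $r$, that are *not* at their left target;
- $y_r$: the fraction of the edge vehicles incident to $r$ that are at $r$, so that $y_r\le x_r$;
- $z_\ell$: the fraction of the reserves of $\ell$ that are at $\ell$;
- $u_r$: the number of guards at $r$ divided by $\Delta$, and $v_r=[1-u_r]^+$.

Let $\varphi(u)=u-\delta u^2/2$ for $u\le1$, and $\varphi(u)=\varphi(1)$ for $u>1$. Put
$$f_\ell=\Delta\big[1-x_\ell(1-z_\ell)+3\delta(1-x_\ell)\big],$$
$$f_r=\Delta\big[1-(1-y_r)(1-\varphi(u_r))-\kappa u_r\big].$$
Both vanish on the empty team. The marginal values are
$$\begin{aligned}
&\text{edge vehicle at }\ell:&&1-z_\ell+3\delta,\\
&\text{edge vehicle at }r:&&1-\varphi(u_r)\le\min\{1,\ v_r+\delta/2\},\\
&\text{reserve at }\ell:&&x_\ell/R,\\
&\text{guard joining }g\text{ other guards at }r:&&(1-y_r)\Delta\big[\varphi(\tfrac{g+1}\Delta)-\varphi(\tfrac g\Delta)\big]-\kappa.
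\end{aligned}\tag{4}$$
They are nonincreasing as the team grows, and nonnegative when $\kappa=0$. So the problem is in the required class.

All marginal values lie in $[-1,2]$. Halving the utilities makes the problem $(m,D)$-bounded and only rescales the temperatures, so we work with (4). By exact alignment we may assume that the vehicles use WLU.

Sending reserves to their left targets, edge vehicles to their right targets, and guards to their private targets gives
$$U^*\ge(3-\delta-\kappa)n\Delta.\tag{5}$$
In any profile, $f_\ell\le(1+3\delta)\Delta$ and $f_r\le\Delta y_r+(1-\kappa)\Delta u_r$. A guard at its private target contributes at most $1-\kappa$. All other private targets together contribute at most $4\delta n\Delta$. Hence, with $\bar y$ the average of the $y_r$,
$$U_g\le(2-\kappa+7\delta+\bar y)n\Delta.\tag{6}$$
For both values of $\kappa$, (5) and (6) give $U_g\le(\theta+5\delta)U^*$ whenever $\bar y\le\delta$. It remains to keep $\bar y\le\delta$ for exponentially many steps.

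**Statistics.** For a cluster $\mathcal C$, define
$$w_{\mathcal C}=\frac{4\eta}{\delta^2}\sum_{r\in\mathcal C}v_r^2.$$
The cluster is *good* if $w_{\mathcal C}$ and all $y_r$, $r\in\mathcal C$, are at most $2\eta$. It is *safe* if they are all at most $3\eta$.

We call $x_\ell,z_\ell,x_r,y_r,w_{\mathcal C}$ the *statistics*. There are at most $5n$ of them, and they lie in $[0,1]$. One step changes at most three of them, each by at most $1/\Delta$.

The *drift* of a quantity $X$ at step $k$ is $n_v\,\mathbf E[X(k)-X(k-1)\mid\text{past}]$. A statistic $X$ is *controlled* at step $k$ if $X(k-1)\le\eta$ or its drift is at most $-4\alpha$.

The first claim gives two sufficient conditions for control. Consider an edge vehicle or a reserve, and a shared target $b$ in its range. The vehicle is *repelled* from $b$ if $\omega(b)\le Q^{1-\delta}\omega(p)$ for each of its private targets $p$. It is *attracted* to $b$ if $\sum_{b'\ne b}\omega(b')\le3Q^{-\delta}\omega(b)$.

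**CLAIM 4.3.** *Consider a group of edge vehicles or reserves, each with a designated shared target.*

1. *If all but at most a fraction $\alpha$ are repelled from their designated targets, then the fraction at their designated targets is controlled.*
2. *If all but at most a fraction $\alpha$ are attracted to their designated targets, then the fraction away from their designated targets is controlled.*

*Proof.* The vehicles have $Q+3$ targets each, and hence a common sample size $s$.

For part 1, put $B=Q^{1-\delta}$ and $\rho=s/(s+B)$. Every menu contains at least $[s-2]^+$ private targets. A repelled vehicle therefore enters $b$ with probability at most
$$\frac sQ\cdot\frac B{B+[s-2]^+}\le3\rho Q^{-\delta}.$$
The menu contains at least $s/3$ private targets with certainty if $s\ge3$, and, for a vehicle at $b$, with probability at least $Q/(Q+2)\ge3/4$ if $s\le2$. So a repelled vehicle leaves $b$ with probability at least
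$$\frac34\cdot\frac{s/3}{s/3+B}\ge\frac\rho4.$$

For part 2, put $\rho=s/(Q+2)$, the probability that a given alternative is sampled. An attracted vehicle enters $b$ with probability at least $\rho/2$. It leaves $b$ with probability at most $\rho\sum_{b'\ne b}\omega(b')/\omega(b)\le3\rho Q^{-\delta}$.

In both parts $\rho\ge1/(Q+2)$, so $2\alpha\le\rho\eta/16$. Also $3Q^{-\delta}\le\eta/16$. If the fraction $X$ in question exceeds $\eta$, its drift is at most
$$-\frac\rho4(X-\alpha)+3\rho Q^{-\delta}+\alpha\le-\frac{\rho\eta}8\le-4\alpha.\qquad\square$$

The second claim lists when each statistic is controlled. Set
$$\tau_1=\frac{1-\delta}{\ln Q},\qquad \tau_2=\frac{\delta}{2\ln Q}.$$
A step is *hot* if $\tau\ge\tau_1$, *warm* if $\tau_2\le\tau<\tau_1$, and *cold* if $\tau<\tau_2$.

**CLAIM 4.4.** *The following hold, where all conditions refer to the profile before the step.*

1. *At any temperature, $y_r$ is controlled if the cluster of $r$ is safe.*
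2. *At any temperature, $w_{\mathcal C}$ is controlled if $y_r\le3\eta$ for all $r\in\mathcal C$.*
3. *The statistic $z_\ell$ is controlled if the step is hot or warm, or if $x_\ell\le2\eta$.*
4. *In a cold step, $x_\ell$ is controlled if at most $\alpha\Delta$ edges at $\ell$ lead to unsafe clusters.*
5. *In a hot step, $y_r$ is controlled.*
6. *In a warm or cold step, $x_r$ is controlled if at most $\alpha\Delta$ edges at $r$ lead to left targets with $z_\ell>2\eta$.*

*Proof.* All parts but the second follow from (4) and Claim 4.3.

*Part 1.* Safety implies $v_r\le\delta$. An edge vehicle then earns at most $3\delta/2$ at $r$, which is less than at a private target. So it is repelled from $r$.

*Part 3.* If $\tau\ge\tau_2$, a reserve has $\omega(\ell)/\omega(p)\le e^{1/(R\tau_2)}=Q^{1/2}$. If $x_\ell\le2\eta$, it has $\omega(\ell)\le\omega(p)$. In both cases it is repelled from $\ell$.

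*Part 4.* An edge vehicle whose right target is in a safe cluster earns at least $3\delta$ at $\ell$ and at most $2\delta$ elsewhere. Each alternative has weight at most $Q^{-2}\omega(\ell)$, so the vehicle is attracted to $\ell$.

*Part 5.* An edge vehicle has $\omega(r)/\omega(p)\le Q^{(1-2\delta)/(1-\delta)}\le Q^{1-\delta}$, so it is repelled from $r$.

*Part 6.* If $z_\ell\le2\eta$, an edge vehicle earns at least $1+2\delta$ at $\ell$. It earns at most 1 at $r$ and at most $2\delta$ elsewhere. Relative to $\omega(\ell)$, the alternatives have total weight at most
$$Q^{-2\delta}+(Q+1)Q^{-1-\delta}\le3Q^{-\delta}.$$
So the vehicle is attracted to $\ell$.

*Part 2.* Let $W=\frac12\sum_{r\in\mathcal C}v_r^2$. We may assume $w_{\mathcal C}>\eta$, that is, $W>\delta^2/8=8/q$.

Fix a guard $i$ of $\mathcal C$. If $g$ other guards are at $r\in\mathcal C$, put
$$d_i(r)=\Big[1-\frac{g+1/2}\Delta\Big]^+.$$
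Put $d_i=0$ at its private and null targets. Then $|d_i(r)-v_r|\le1/(2\Delta)$. A move of $i$ from $a_i$ to $b$ decreases $W$ by exactly $(d_i(b)-d_i(a_i))/\Delta$.

Define
$$h_i(b)=\frac1\delta\big[U_i(b,a_{-i})+\kappa-(1-\delta)\big]^+.$$
For $g<\Delta$, (4) gives $U_i(r,a_{-i})+\kappa=(1-y_r)(1-\delta+\delta d_i(r))$. In all other cases $h_i=d_i=0$. Hence
$$d_i-3\eta/\delta\le h_i\le d_i.\tag{7}$$

Both $h_i$ and $\omega$ are nondecreasing functions of the guard's utility. By Chebyshev's sum inequality, the $\omega$-weighted mean of $h_i$ on a menu is at least its unweighted mean. Let $a_i'$ be the guard's new target if it is drawn, and let a bar denote the average over $\mathcal A_i$. Averaging over menus gives
$$\mathbf E\,h_i(a_i')-h_i(a_i)\ge\lambda\big(\bar h_i-h_i(a_i)\big),\qquad \lambda=\frac{s(q+2)}{(s+1)(q+1)}\in[\tfrac12,1],$$
where $s$ is the common sample size of the guards. By (7),
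$$\mathbf E\,d_i(a_i')-d_i(a_i)\ge\lambda\big(\bar d_i-d_i(a_i)\big)-6\eta/\delta.$$

Sum over the $q\Delta$ guards. Using $u_rv_r=v_r-v_r^2$ and the Cauchy–Schwarz inequality,
$$\begin{aligned}\frac1\Delta\sum_i\big(\bar d_i-d_i(a_i)\big)&\ge\frac q{q+2}\sum_rv_r-\sum_ru_rv_r-\frac q\Delta\\&=2W-\frac2{q+2}\sum_rv_r-\frac q\Delta\\&\ge2W-\sqrt{8W/q}-\frac q\Delta\ \ge\ W-\frac q\Delta.\end{aligned}$$
The drift of $W$ is thus at most $-W/2+q/\Delta+6q\eta/\delta$. For large $\Delta$ the last two terms are each at most $\delta^2/64$, so this drift is at most $-\delta^2/32$. The drift of $w_{\mathcal C}=8\eta W/\delta^2$ is then at most $-\eta/4\le-4\alpha$. □

We next pass from drifts to trajectories. Divide time into *epochs*, each made of four *phases* of $L=\lceil n_v/(4\alpha)\rceil$ steps. For a statistic $X$, let $M_X$ be the martingale that starts at zero with the epoch and sums the increments of $X$ minus their conditional means. Call $X$ *reliable* in the epoch if $|M_X|<\eta/4$ throughout.

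**CLAIM 4.5.** *Given any history before an epoch, with probability at least $1-e^{-n}$ fewer than $\zeta n$ statistics are unreliable in that epoch.*

*Proof.* Fix a set of at least $\zeta n$ statistics and a sign $\sigma_X$ for each. Stop each $\sigma_XM_X$ when it first reaches or exceeds $\eta/4$, and add the stopped processes. The sum is a martingale with increments at most $6/\Delta$ in absolute value.

If all the processes are stopped, the final value of the sum is at least $\eta\zeta n/4$. By Azuma's inequality, this has probability at most
$$\exp\Big(-\frac{(\eta\zeta n/4)^2}{2\cdot4L\cdot(6/\Delta)^2}\Big)\le e^{-c_1n\Delta}.$$
Here $c_1>0$ depends only on $\delta$, because $L\le(R+2)n\Delta/\alpha$. There are at most $3^{5n}$ signed sets, so the claim holds for large $\Delta$. □

**CLAIM 4.6.** *Suppose $X$ is reliable in an epoch and controlled at its steps $k_1+1,\dots,k_2$.*

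1. *If $X(k_1)\le2\eta$, then $X(k_2)\le3\eta$.*
2. *If $k_2-k_1\ge L$, then $X(k_2)\le2\eta$.*

*Consequently, a cluster that starts an epoch good, and whose statistics $w_{\mathcal C}$ and $y_r$ are reliable, is safe throughout the epoch and good at its end.*

*Proof.* If $X(k)>\eta$ for all $k_1\le k<k_2$, summing the drifts gives
$$X(k_2)\le X(k_1)+\eta/2-4\alpha(k_2-k_1)/n_v.$$
Otherwise, let $k$ be the last time in this interval with $X(k)\le\eta$. All steps after step $k+1$ have negative drift, so $X(k_2)\le\eta+1/\Delta+\eta/2\le2\eta$. Both parts follow.

While a cluster is safe, $w_{\mathcal C}$ and its $y_r$ are controlled, by Claim 4.4(1,2). Part 1 and induction on time show that it stays safe. Part 2 shows that it ends good. □

The last claim provides the repair. Call an epoch *uniform* if its steps are all hot, all warm, or all cold.

**CLAIM 4.7.** *Suppose at most $4\zeta n$ clusters are not good at the start of an epoch, and fewer than $\zeta n$ statistics are unreliable in it. Then:*

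1. *At most $5\zeta n$ clusters are ever unsafe during the epoch, and the number that are not good at its end exceeds the number at its start by at most $\zeta n$.*
2. *If the epoch is uniform, at most $2\zeta n$ clusters are not good at its end.*

*Proof.* Part 1 follows from Claim 4.6. For part 2, we repeatedly combine Claim 4.4 with Claim 4.6(2).

Suppose first that the epoch is warm or cold. Call $\ell$ *clean* if $z_\ell\le2\eta$ from the end of phase 2 to the end of the epoch. In a warm epoch, every $\ell$ with reliable $z_\ell$ is clean, by Claim 4.4(3).

In a cold epoch, the clusters that are ever unsafe meet at most $5q\zeta n\Delta$ edges. So at most $5q\zeta n/\alpha$ left targets have more than $\alpha\Delta$ such edges. Take any other $\ell$ whose two statistics are reliable. By Claim 4.4(4), $x_\ell\le2\eta$ from the end of phase 1 onward. By Claim 4.4(3), $\ell$ is then clean.

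In both cases, the number of left targets that are not clean is at most
$$5q\zeta n/\alpha+\zeta n\le\alpha n/2.$$
By (E), at most $\zeta n$ right targets have more than $\alpha\Delta$ edges to them. Discard the clusters containing such a right target, and those with an unreliable $x_r$, $y_r$, or $w_{\mathcal C}$. At most $2\zeta n$ clusters are discarded. In each remaining cluster, Claim 4.4(6) gives $y_r\le x_r\le2\eta$ from the end of phase 3 onward.

In a hot epoch, Claim 4.4(5) gives this bound on $y_r$ directly, in every cluster with reliable statistics.

In all three cases, Claim 4.4(2) now controls $w_{\mathcal C}$ throughout phase 4 in the retained clusters. These clusters end the epoch good. □

*Final Step: Establishing the Exponential Bound.* At a uniform start,
$$\mathbf E\,y_r=\frac1{Q+3}<\eta,\qquad \mathbf E\,u_r=1-\frac2{q+2}.$$
A cluster is good if $y_r\le2\eta$ and $v_r\le4/q$ at all its targets. By Hoeffding's inequality, this fails with probability at most $2qe^{-c_2\Delta}$, where $c_2>0$ depends only on $\delta$. Different clusters involve disjoint sets of vehicles, so these events are independent. For large $\Delta$, the probability that more than $2\zeta n$ clusters are not good is at most
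$$2^n\big(2qe^{-c_2\Delta}\big)^{2\zeta n}\le e^{-n}.$$

Exclude this event, and the exceptional event of Claim 4.5 in each of the first $\lceil e^{n/2}\rceil$ epochs. For large $n$, the excluded probability is at most $e^{-n/3}$.

A nonincreasing schedule crosses each of $\tau_1$ and $\tau_2$ at most once. So on every trajectory, at most two epochs are not uniform. By Claim 4.7, a uniform epoch leaves at most $2\zeta n$ clusters that are not good, and any other epoch adds at most $\zeta n$. By induction, each epoch considered starts with at most $4\zeta n$ such clusters.

Hence at most $5\zeta n$ clusters are unsafe at any time, and
$$\bar y\le3\eta+5q\zeta\le\delta.$$
Together with (5) and (6), this proves Theorem 4.2 with $c=1/(3(R+2)\Delta)$. □

The hot case of Claim 4.7(2) does not use the state at the start of the epoch. So if the first epoch is hot, the bound holds from its end onward for *every* initial profile, including an optimal one.

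### 4.4 Networks of Unbounded Degree

The constant $C$ in Theorem 4.1 is exponential in $D$. A single cluster of the construction shows that this is unavoidable.

**PROPOSITION 4.1.** *For either class and every $\varepsilon>0$, there are constants $m,c>0$ and $(m,n_v)$-bounded problems in that class, with $n_v$ arbitrarily large and $U^*\ge cn_v$, for which the following holds. Run sSAP from a uniform start, with any aligned utilities, any adaptive schedule, and sample sizes depending only on $|\mathcal A_i|$. With probability at least $1-e^{-cn_v}$, for all $k\le e^{cn_v}$, the ratio $U_g(a(k))/U^*$ is at most $1/2+\varepsilon$ in the monotone class and at most $\varepsilon$ in the general class.*

*Proof.* Keep one cluster, its $q\Delta$ guards, and its $q\Delta$ edge vehicles. Replace the left targets by worthless targets, and let $\Delta$ grow. Now $n_v=2q\Delta$.

In the proof of Claim 4.4(1,2), keep $h_i$ defined through WLU. That proof uses only the order of the weights $\omega$, which is the same for all aligned utilities and all temperatures. So these two parts, and hence Claim 4.6, remain valid.

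The cluster starts good with probability $1-e^{-\Omega(\Delta)}$. An epoch has $O(\Delta)$ steps, and the martingale increments are at most $2/\Delta$. By Azuma's inequality, the $q+1$ statistics $w_{\mathcal C},y_r$ are all reliable in an epoch with probability $1-e^{-\Omega(\Delta)}$. So with probability $1-e^{-\Omega(\Delta)}$, the cluster stays safe for $e^{\Omega(\Delta)}$ epochs.

While it is safe, $U_g\le(1-\kappa+3\delta)q\Delta$, whereas $U^*\ge(2-\delta-\kappa)q\Delta$. The two values of $\kappa$ give the two bounds. □

## 5 Conclusions

We determined how much of the limiting optimality of sSAP is available before exponential time, for exactly aligned utilities and bounded degrees and marginal values. Up to a small error per vehicle, linear time at a suitable temperature secures $2/3$ of the optimum in expectation for monotone submodular problems, and $1/2$ for general submodular problems. From a uniform start, with sample sizes depending only on range sizes, no cooling schedule improves these worst-case fractions in subexponential time. This covers both logarithmic cooling and the schedule proportional to $1/k^2$ used in [1].

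Two questions remain open. Theorem 4.1 applies to weapon-target problems with bounded degrees and target values, but our hard examples are not of that form, so the threshold for that subclass may be larger. Also, Theorem 4.2 does not cover a cold start from the all-null profile or schedules that reheat repeatedly. We do not know whether either can guarantee more.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $[x]^+$ | $\max(x,0)$ |
| $f(B\mid S)$ | $f(S\cup B)-f(S)$ |
| $\mathcal H(\mu)$ | entropy, with natural logarithms |
| $\mathrm{KL}(\mu\Vert\nu)$ | relative entropy |
| $\Vert\mu-\nu\Vert$ | total variation distance |
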